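# One Pass of Local Search Takes Policy Gradient to the Spectral Threshold in Planted Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo policy gradient method (MCPG) of Chen, Chen, Li, Ao and Wen trains a product distribution on the objective value reached after one pass of local search. Its known guarantee is stationarity, which also holds without this filter. We prove that the filter changes what the method can solve. For the planted Gaussian problem of any degree $k\ge3$ on the hypercube, plain gradient methods are believed to need signal strength $n^{-1/2}$, whereas spectral methods need only $n^{-k/4}$. For every exponent strictly between these two, filtered policy gradient with polynomial batches finds the exact global optimum in a constant number of updates. Without the filter, or without learning from it, polynomially many rounds do not suffice. The reason is that the filter turns the Hessian at the uniform policy from zero into an approximately positive multiple of the tensor unfolding matrix.

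## 1 Introduction

We study the maximization of a function $f$ over $\mathcal B_n=\{-1,1\}^n$. MCPG [1] draws points from a product policy, improves them by a filter $T$, and updates the policy using the values $f(T(x))$. Its main filter is one pass of single-flip local search.

In the experiments of [1], this combination usually beats both a uniform policy (MCPG-U) and a policy trained without the filter (MCPG-P). The analysis there treats stationarity and randomly drawn neighborhoods. It leaves open whether training through local search helps to reach a global optimum, and why.

We answer this question for tensor principal component analysis on the hypercube:
$$
f(x)=\sum_{|S|=k}J_Sx_S,\qquad J_S=\beta z_S+g_S,\qquad x_S=\prod_{i\in S}x_i. \tag{1}
$$
Here $k\ge3$ is fixed, $z\in\mathcal B_n$ is hidden, and the $g_S$ are independent standard Gaussians.

Spectral methods based on tensor unfolding recover $z$ when $\beta\gg n^{-k/4}$ [2, 3]. This exponent is conjectured to be optimal for polynomial time, and reductions support the conjecture [4]. Power iteration, gradient descent and Langevin dynamics from a random start are believed to need $\beta\gtrsim n^{-1/2}$ [2, 5]. We work throughout in the gap
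$$
n^{-k/4+\varepsilon}\le\beta\le n^{-1/2-\varepsilon},\qquad 0<\varepsilon<1/8\ \text{ fixed}. \tag{2}
$$

### 1.1 Our contributions

- **A mechanism for the filter.** The Hessian of the expected objective vanishes at the uniform policy. After one pass of local search, it is approximately a positive multiple of $zz^\top$ (Theorem 1).
- **Global optimality down to the spectral exponent.** With polynomial batches, filtered policy gradient finds an exact maximizer after $\lceil4/\varepsilon\rceil$ updates (Theorem 2).
- **A separation from each component.** Near the lower end of (2), unfiltered policy gradient fails for $n^{k/2-1-3\varepsilon}$ updates, with any polynomial batch size. MCPG-U and MCPG-P also fail for polynomially many rounds (Section 4.3).

### 1.2 Comparison with other local methods

Several other modifications of local methods reach the spectral exponent. Homotopy [6] and averaged gradient descent [7] smooth the objective, and [7] extracts the signal from an averaged Hessian. Both use tensor entries with repeated indices, which (1) does not have. The local search of [8] starts from the homotopy initialization when the signal is dense, and requires odd order. Das and Schramm [9] reach the threshold by averaging annealed Glauber and Langevin dynamics.

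We do not lower this threshold. What is new is that a greedy pass, used as a reward, produces the spectral information. The pass makes $n$ dependent, discontinuous decisions, so both the size and the sign of its effect have to be established.

The principle that a nonlinear transformation can expose a low-degree signal is known from single-index models [10]. Scoring a point by the outcome of local search is the Baldwin effect [11]; see [12] for runtime results on a synthetic benchmark. Limit equations for block-sequential dynamics in the Sherrington–Kirkpatrick model were derived in [13]. We need the derivative of such a limit and prove it directly. Our lower bound is a simple change of measure in the tradition of [14–16], included for the comparison.

### 1.3 Organization

Section 2 specifies the method. Section 3 analyzes one pass on pure noise. Section 4 proves the main results, and Section 5 concludes.

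## 2 The filtered policy gradient method

Fix $\rho\in(0,1]$. Under the policy $p_\theta$ the coordinates are independent, with means $\bar x_i=\rho\tanh(\theta_i/2)$. This is the policy of [1], whose experiments use $\rho=0.6$.

A *pass* visits the coordinates in some order and flips each one whose flip strictly increases $f$. Let $T(x)$ be the result of a pass in a fresh uniformly random order, started from $\pm x$ with a uniform sign. For even $k$ the sign does not affect the value, and $T$ is the local search filter of [1] with a random order. For odd $k$ the sign is our addition. Put
$$
F(x)=\mathbb E_Tf(T(x)),\qquad L_\lambda(\theta)=\mathbb E_{p_\theta}[F(x)-\lambda\log p_\theta(x)],\qquad 0\le\lambda\le1 .
$$

**Algorithm 1.** Draw $\theta^0$ uniformly from the sphere of radius $r_0$. For $t=0,\dots,t_0-1$, draw independent $x^1,\dots,x^m\sim p_{\theta^t}$, let $\bar f$ be the average of the values $f(T(x^j))$, and set
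$$
\theta^{t+1}=\theta^t+\frac\eta m\sum_{j=1}^m\big(f(T(x^j))-\bar f-\lambda\log p_{\theta^t}(x^j)\big)\nabla\log p_{\theta^t}(x^j).
$$
Finally, draw $m$ samples from $p_{\theta^{t_0}}$, apply $T$ and one further pass to each, and return the best result.

This is the prototype algorithm of [1] applied to the filtered objective. It samples the policy exactly, rather than by short Markov chains.

**Notation.** Let $\kappa=k-1$, $N=\binom nk$ and $\sigma^2=\binom{n-1}{k-1}$. Write $(J\circ x)_S=J_Sx_S$. Constants do not depend on $n$.

We write $X\prec u$, or $X=O_\prec(u)$, if $\|X\|_{L^p}\le n^\delta u$ for all fixed $p,\delta>0$ and large $n$, uniformly in suppressed indices. Such bounds survive products and maxima over polynomially many indices. *Negligible* means smaller than every inverse power of $n$.

We use three standard facts.

- **(G)** Suppose a Gaussian vector is observed through linear measurements, each chosen from the earlier answers. Its conditional law is the same as if those measurements had been fixed in advance. By the chain rule, the density of the answers is given by the nonadaptive Gaussian formula wherever their covariance matrix is nonsingular.
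- **(H)** A vector-valued polynomial $P$ of degree $k$ in uniform signs satisfies $\|P\|_{L^p}\le(p-1)^{k/2}\|P\|_{L^2}$ for $p\ge2$ [17].
- **(HW)** If $g$ is standard Gaussian and $\operatorname{tr}B=0$, then $|g^\top Bg|\le C(\sqrt u\|B\|_F+u\|B\|)$ with probability at least $1-2e^{-u}$ [18].

## 3 Properties of the filter function

In this section there is no planted signal. Let $M_{SS'}=1/(\kappa n)$ if $|S\cap S'|=\kappa$, and $M_{SS'}=0$ otherwise. Then $\|M\|\le3/2$. Under $\mathbb P_\tau$, for small $|\tau|$, let $J\sim N(0,I+\tau M)$. The derivative in $\tau$ of the gain of a pass will determine the curvature in Theorem 1.

### 3.1 The pass as a sequence of measurements

Start at the all-ones vector and use the order $1,\dots,n$. Let $y_t$ be the sign chosen at step $t$. The point before that step is $y^t=(y_1,\dots,y_{t-1},1,\dots,1)$. Define
$$
a_t(S)=\sigma^{-1}\mathbf 1_{\{t\in S\}}\,y^t_S,\qquad v_t=\langle a_t,J\rangle,\qquad w_t=\frac1n\sum_{s<t}(1-y_s).
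$$
The pass flips coordinate $t$ when $v_t<0$. For the analysis we *cap* it: after $\lfloor n/2\rfloor$ flips it keeps measuring but no longer flips. The capped pass increases $f$ by $\sigma\Gamma$, where
$$
\Gamma=\sum_t(y_t-1)v_t .
$$

Let $K_{st}=a_s^\top(I+\tau M)a_t$. With $q=1-w+\psi$, put
$$
V(\psi,w)=q^\kappa+\tau q^{\kappa-1}(1-\psi)(1-w),\qquad \mathcal K=-\partial_wV,\qquad d(w)=V(w,w)^{1/2}.
$$

**Lemma 1.** *There is a polynomial $\mathcal K_0$ such that, for every outcome and all $s<t$,*
$$
K_{tt}=d(w_t)^2+O(n^{-1}),\qquad K_{st}=n^{-1}(y_s\mathcal K+\mathcal K_0)(w_s,w_t)+O(n^{-2}). \tag{3}
$$
*Moreover $cI\preceq K\preceq CI$. The Gram–Schmidt vectors $e_t=\sum_{s\le t}B_{ts}a_s$ for the inner product $I+\tau M$ satisfy*
$$
B_{tt}=d(w_t)^{-1}+O(n^{-1}),\qquad B_{ts}=O(n^{-1})\quad(s<t). \tag{4}
$$

*Proof.* The vectors $y^s$, $y^t$ and their coordinatewise product have means $p=1-w_s$, $p'=1-w_t$ and $q=1-w_t+w_s$. Summing over sets containing $s$ and $t$ gives $n\,a_s^\top a_t=y_s\kappa q^{\kappa-1}+O(1/n)$.

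The sum $a_s^\top Ma_t$ runs over pairs $U\cup\{i\}\ni s$ and $U\cup\{i'\}\ni t$ with $|U|=\kappa$. The set $U$ contains both $s$ and $t$, only $s$, only $t$, or neither. These cases give, in order,
$$
n\,a_s^\top Ma_t=y_s(\kappa-1)q^{\kappa-2}pp'+y_sq^{\kappa-1}p+q^{\kappa-1}p'+q^\kappa/\kappa+O(1/n).
$$
Likewise $a_t^\top Ma_t=p'^2+O(1/n)$. This proves (3), and hence $K\preceq CI$.

For the lower bound let $b=\sum_tc_ta_t$, so that $\sigma b(S)=\sum_{t\in S}\pm c_t$. Let $E$ be the set of unflipped coordinates, so $|E|\ge n/2$. For $S\subset E$ all signs are positive, which gives
$$
\sigma^2|b|^2\ge\binom{|E|-2}{k-1}\sum_{t\in E}c_t^2 .
$$
For $t\notin E$ and a $\kappa$-set $U\subset E$,
$$
c_t^2\le2\sigma^2b(U\cup\{t\})^2+2k\sum_{s\in U}c_s^2 .
$$
Averaging over $U$ and summing over $t$ yields $\sum_tc_t^2\le C|b|^2$.

Finally, the regression vector $u=K_{<t,<t}^{-1}K_{<t,t}$ has norm $O(n^{-1/2})$. Each row of $K_{<t,<t}u=K_{<t,t}$ then shows that $u_s=O(1/n)$. The residual variance is $K_{tt}-O(1/n)$. This proves (4). ∎

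### 3.2 The scaling limit and its derivative

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. Put $D(Z)=\varphi(Z)-Z\bar\Phi(Z)$. On $[0,1]$ consider
$$
w(t)=\int_0^t2\bar\Phi(Z(r))\,dr,\qquad Z(t)=\int_0^t\frac{\mathcal K(w(r),w(t))}{d(w(r))\,d(w(t))}\,2\varphi(Z(r))\,dr, \tag{5}
$$
and set
$$
\mathcal E(\tau)=\int_0^12\,d(w(t))\,D(Z(t))\,dt .
$$
The coefficients of (5) are smooth, bounded and Lipschitz for $0\le w\le2$. So the solution is unique and depends smoothly on $\tau$.

**Lemma 2.** *For every $k\ge3$ we have $w(1)\le0.645$ at $\tau=0$, and $\mathcal E'(0)>0$.*

*Proof.* Let $h=\varphi/\bar\Phi$. It is convex, with $h'=h(h-Z)\in(0,1)$ [19]. Thus $h'\ge2/\pi$ for $Z\ge0$. Also $D=\bar\Phi\,(h-Z)$ and $D'=-\bar\Phi$. Use $w$ as the time variable and put $W=w(1)$. Then
$$
Z(w)=\int_0^w\frac{\mathcal K(\psi,w)}{d(\psi)d(w)}h(Z(\psi))\,d\psi,\qquad
\int_0^W\frac{dw}{2\bar\Phi(Z)}=1,\qquad
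\mathcal E=\int_0^Wd(w)(h-Z)\,dw. \tag{6}
$$
We use the following constants. In both rows $c_1c_2c_3/4<c_4$.

| | $W_0$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|---|
| $k=3$ | 0.645 | 1.26 | 1.185 | 0.323 | 0.125 |
| $k\ge4$ | 0.56 | 1.56 | 1.4 | 0.3 | 0.18 |

*Step 1: the solution at $\tau=0$.* Here $Z(w)=\int_0^wP(u)h(Z(w-u))\,du$ with $P(u)=\kappa(1-u)^{\kappa-1}$. For $w<1$, differentiation gives a Volterra equation for $Z'$ with positive source and kernel, so $Z'>0$. Since $P'+\kappa P=(uP)'$, integration by parts gives
$$
Z'-\kappa(h-Z)=\int_0^w(uP)'(u)\,h(Z(w-u))\,du\ge0 .
$$
With $b=2\kappa/\pi$, it follows that
$$
(\log D(Z))'\le-\kappa,\qquad(\log\bar\Phi(Z))'\le-\kappa h'\le-b. \tag{7}
$$
The time needed to reach $w$ is therefore at least $(e^{bw}-1)/b$. Hence $W\le\log(1+b)/b\le W_0$.

The function $e^{-\kappa u}(1-u)^{-\kappa}-1$ has a power series with nonnegative coefficients, starting at $u^2$. Its value at $W$ is at most $c_2$. For $k=3$ this is a direct evaluation at $W_0$. For $k\ge4$, use $-W-\log(1-W)\le0.84W^2$ and $\kappa W^2\le\frac\pi2\sup_b\frac{\log^2(1+b)}b\le\frac\pi2(0.65)$. Consequently
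$$
e^{-\kappa u}-(1-u)^\kappa\le c_2(u/W)^2(1-u)^\kappa,\qquad0\le u\le W. \tag{8}
$$

*Step 2: the linear response.* Let $Y(w)=\partial_\tau Z(w)$ at $\tau=0$. With $\psi=w-u$,
$$
Y(w)=\int_0^wP(u)\big[\Delta\,h(Z(\psi))+h'(Z(\psi))Y(\psi)\big]du,
$$
where the logarithmic derivative of the kernel in (6) is
$$
\Delta=\frac{1-\psi}\kappa\Big[(\kappa-1)\frac{1-w}{1-u}\,u+w\Big]-\frac{u^2}2 .
$$
For $u\le w\le0.645$,
$$
0\le u\big[(1-w)^2+u(1-w)-u/2\big]\le\Delta\le u+\psi/\kappa .
$$
We claim that
$$
0\le Y(w)\le c_1w\,h(Z(w)). \tag{9}
$$
The kernel and source are nonnegative, $h(Z(\cdot))$ increases, and $h'\le1$. By comparison, it suffices to show $\int_0^wP(u)[u+(c_1+1/\kappa)(w-u)]\,du\le c_1w$. After integration this reads
$$
w-\kappa w(1-w)^\kappa\le\big(1+\kappa(c_1-1)\big)\frac{1-(1-w)^k}k .
$$
For $k\ge4$ it holds because $1+\kappa(c_1-1)\ge kw$. For $k=3$ it becomes $1-2(1-w)^2\le1.52(1-w+w^2/3)$. The left side increases, the right side decreases, and the inequality holds at $0.645$.

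*Step 3: the sign.* By (6) and Fubini's theorem, for any fixed upper limit $W$,
$$
\int_0^Wd(w)(h-Z)\,dw=\int_0^Wh(Z(\psi))\frac{V(\psi,W)}{d(\psi)}\,d\psi .
$$
The middle equation of (6) gives $\partial_\tau W=-\bar\Phi(Z(W))\int_0^WhY/\bar\Phi$. Put $u=W-\psi$, $q=1-u$ and $p=1-\psi$. Differentiating $\mathcal E$ gives
$$
\mathcal E'(0)=\int_0^W\Big\{h\,q^{\kappa-1}p\Big(1-W-\frac{pq}2\Big)+\Big(q^\kappa-\frac{D(Z(W))}{D(Z(\psi))}\Big)h'Y\Big\}d\psi .
$$
Since $p+q=2-W$, we have $1-W-pq/2\ge1-W-(2-W)^2/8\ge c_4$.

By (7), the ratio of the values of $D$ is at most $e^{-\kappa u}$. By (8) and (9), the second term in braces is then at least
$$
-c_1c_2\,h\,q^{\kappa-1}\,\frac{u\psi}{W^2}\,u(1-u).
$$
Here $u\psi\le W^2/4$. Also $u(1-u)\le c_3(1-W_0+u)\le c_3p$, because the quadratic in the first inequality has negative discriminant. Therefore
$$
\mathcal E'(0)\ge\Big(c_4-\frac{c_1c_2c_3}4\Big)\int_0^Wh\,q^{\kappa-1}p\,d\psi>0 .\qquad∎
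$$

**Lemma 3.** *Uniformly for small $|\tau|$, the cap is reached with negligible probability, and*
$$
\Gamma-n\mathcal E(\tau)\prec\sqrt n,\qquad\mathbb E_\tau\Gamma-n\mathcal E(\tau)\prec1. \tag{10}
$$
*Furthermore, $\frac d{d\tau}\mathbb E_\tau\Gamma\big|_{\tau=0}=n\mathcal E'(0)+o(n)$.*

*Proof.* By (G), the variables $\xi_t=\langle e_t,J\rangle$ are independent standard Gaussians, and $v_t=(Z_t+\xi_t)/B_{tt}$, where
$$
Z_t=B_{tt}\sum_{s<t}K_{st}(B_{ss}\xi_s+\chi_{st}),\qquad\chi_{st}=\sum_{s<r<t}B_{rs}\xi_r .
$$
The coefficient $B_{rs}$ is known before step $r$. Thus $\chi_{st}$ has conditional mean zero given the first $s$ steps, and $\chi_{st}\prec n^{-1/2}$ by Burkholder's inequality. Lemma 1 gives
$$
Z_t=\frac1{n\,d(w_t)}\sum_{s<t}(y_s\mathcal K+\mathcal K_0)(w_s,w_t)\Big(\frac{\xi_s}{d(w_s)}+\chi_{st}\Big)+O_\prec(n^{-1}).
$$

Before the cap, $y_s=\operatorname{sgn}(Z_s+\xi_s)$. The conditional means of $1-y_s$, $y_s\xi_s$ and $\xi_s$ are then $2\bar\Phi(Z_s)$, $2\varphi(Z_s)$ and $0$. Substitute these means in the formulas for $w_t$ and $Z_t$, and drop the $\chi$ terms. What remains is the Euler scheme for (5).

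The kernels are polynomials, so $w_t$ can be factored out of the sums. The substitution error thus consists of finitely many martingales, each of size $O_\prec(n^{-1/2})$ and multiplied by a smooth function of $w_t$. Gronwall's inequality gives, until the cap,
$$
|w_t-w(t/n)|+|Z_t-Z(t/n)|\prec n^{-1/2}. \tag{11}
$$
By Lemma 2, $w(1)<0.7$ for small $|\tau|$. So the cap is reached with negligible probability.

Now take expectations. Each martingale above, and each $\chi_{st}$ and $y_s\chi_{st}$, has mean zero. By (11), its multiplier is deterministic up to $O_\prec(n^{-1/2})$. The errors therefore have expectation $O_\prec(1/n)$. By (11) and Taylor's formula, expectation also commutes with the smooth coefficients up to $O_\prec(1/n)$. A second use of Gronwall's inequality shows that $(\mathbb Ew_t,\mathbb EZ_t)$ is within $O_\prec(1/n)$ of the solution of (5). The conditional mean of $(y_t-1)v_t$ before the cap is $2D(Z_t)/B_{tt}$, so both parts of (10) follow.

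For the derivative, note that $\Gamma$ is a function of $v=(v_t)$ that does not involve $\tau$. By (G), $v$ has density proportional to $(\det K)^{-1/2}\exp(-v^\top K^{-1}v/2)$, where $K=K_\tau(v)$ is affine in $\tau$. Let $\mathcal S$ be the $\tau$-derivative of the log density. Lemma 1 gives $|\mathcal S|+|\partial_\tau\mathcal S|\le C(n+|\xi|^2)$, so $\mathbb E_\tau\mathcal S^2=-\mathbb E_\tau\partial_\tau\mathcal S=O(n)$. For each $\delta>0$ we have $|\Gamma-n\mathcal E(\tau)|\le n^{1/2+\delta}$ outside a negligible event. Hence
$$
\frac{d^2}{d\tau^2}\mathbb E_\tau\Gamma=\mathbb E_\tau\big[(\Gamma-n\mathcal E(\tau))(\mathcal S^2+\partial_\tau\mathcal S)\big]\prec n^{3/2}.
$$
A difference quotient with step $n^{-3/4}$, together with (10), shows that the derivative at zero is $n\mathcal E'(0)+O_\prec(n^{3/4})$. ∎

### 3.3 Hermite coefficients of the gain

Let $\tau=0$, and let $\bar\Gamma(J)$ be the average of $\Gamma$ over all visiting orders. Its Hermite expansion is
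$$
\bar\Gamma=\sum_{j\ge0}\Gamma_j,\qquad\Gamma_j=\frac1{j!}\sum_{S_1,\dots,S_j}A_{S_1\dots S_j}\,{:}J_{S_1}\cdots J_{S_j}{:}\,.
$$
The Wick products ${:}\cdots{:}$ are the derivatives of $e^{\langle b,J\rangle-|b|^2/2}$ at $b=0$, and $A_{S_1\dots S_j}=\mathbb E_0[\bar\Gamma\,{:}J_{S_1}\cdots J_{S_j}{:}]$. These coefficients are invariant under relabeling the coordinates.

**Lemma 4.** *For each fixed $j\ge1$, $A_{S_1\dots S_j}\prec\sigma^{-j}$. If $|S\cap S'|=\kappa$, then $A_{SS'}=A_*$, where*
$$
A_*=\big(2\kappa\mathcal E'(0)+o(1)\big)\sigma^{-2}.
$$

*Proof.* Differentiating the density of $J$ gives
$$
\frac d{d\tau}\mathbb E_\tau\Gamma\Big|_{\tau=0}=\frac12\mathbb E_0[\bar\Gamma\,J^\top MJ]=\frac{A_*Nk(n-k)}{2\kappa n}.
$$
Since $Nk=n\sigma^2$, the second claim follows from Lemma 3.

Given the answers, $J$ has law $N(\hat J,I-\Pi)$, where $\hat J=\sum_t\xi_te_t$ and $\Pi=\sum_te_te_t^\top$. By (4) and the bound on $\chi$,
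$$
\sigma\hat J_S=\sum_{t\in S}\xi_ty^t_S+O_\prec(n^{-1/2}),\qquad\sigma^2\Pi_{SS'}=\sum_{t\in S\cap S'}y^t_Sy^t_{S'}+O(n^{-1}). \tag{12}
$$
The conditional mean of $e^{\langle b,J\rangle-|b|^2/2}$ is $e^{\langle b,\hat J\rangle-b^\top\Pi b/2}$. So $\sigma^j$ times the conditional mean of the Wick product equals, up to $O_\prec(n^{-1/2})$, a polynomial with bounded coefficients in the variables $(\xi_t,y_t)$, $t\in S_1\cup\dots\cup S_j$.

In this polynomial replace $y_t$ by $\operatorname{sgn}(Z(t/n)+\xi_t)$. By (11), this changes it with probability $O_\prec(n^{-1/2})$. The Wick product has mean zero, so we may center $\Gamma$. Since $\Gamma-\mathbb E\Gamma\prec\sqrt n$, Hölder's inequality gives
$$
\sigma^jA_{S_1\dots S_j}=\operatorname{Cov}(\Gamma,X)+O_\prec(1),
$$
where $X$ is the average of the modified polynomials over all relabelings of $S_1,\dots,S_j$. Terms on disjoint sets of coordinates are independent. Thus $\operatorname{Var}X=O(1/n)$, and the covariance is $O_\prec(1)$. ∎

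## 4 Theoretical analysis

We return to the planted model (1) under (2). Replacing $J$ by $J\circ z$, we may assume $z=\mathbf 1$ in Sections 4.1 and 4.2.

### 4.1 Curvature of the filtered objective

The Hessian of $\mathbb E_{p_\theta}F$ with respect to $\bar x$, at $\bar x=0$, is
$$
H=\mathbb E_x[F(x)(xx^\top-I)],\qquad x\text{ uniform on }\mathcal B_n .
$$
For a function $\phi$ on $\mathbb R^N$, write $H[\phi]=\mathbb E_x[\phi(J\circ x)(xx^\top-I)]$. A pass from $x$ on $J$ corresponds to a pass from $\mathbf 1$ on $J\circ x$. Neither $f$ itself nor the random sign contributes to $H$. So $H$ equals $\sigma H[\bar\Gamma]$ apart from the effect of the cap.

We first remove the cap and the high Hermite degrees. No smoothness of the pass is needed.

**Lemma 5.** *The quantity $\mathbb E\|H-\sigma H[\bar\Gamma]\|_F$ is negligible. For each fixed $\ell$,*
$$
\mathbb E\Big\|H\Big[\bar\Gamma-\sum_{j<\ell}\Gamma_j\Big]\Big\|_F^2=O(n^{4-\varepsilon\ell}).
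$$

*Proof.* Take independent uniform $x,x'$ and independent standard Gaussian vectors $g^1,g^2$. For $\zeta,\zeta'\in[0,1]$, run capped passes from $\mathbf 1$, in independent random orders, on
$$
\zeta\,J\circ x+\sqrt{1-\zeta^2}\,g^1\qquad\text{and}\qquad\zeta'J\circ x'+\sqrt{1-\zeta'^2}\,g^2 .
$$
Let $e_t,e'_t$ be their Euclidean Gram–Schmidt vectors, $\xi,\xi'$ the corresponding answers, and $\Gamma,\Gamma'$ their gains. Let $\mathbb Q_{\zeta,\zeta'}$ be the joint law of $x$, $x'$, the orders and the answers. Define
$$
\Theta(\zeta,\zeta')=\mathbb E_{\mathbb Q_{\zeta,\zeta'}}\big[(\langle x,x'\rangle^2-n)\Gamma\Gamma'\big],\qquad
\mathcal T\psi=\psi(1)-\sum_{j<\ell}\frac{\psi^{(j)}(0)}{j!}.
$$
Averaging over $g^1$ multiplies $\Gamma_j$ by $\zeta^j$. So the expectation in the lemma equals $(\mathcal T\otimes\mathcal T)\Theta$.

*The likelihood ratio.* Put
$$
b_t=\beta\sum_Se_t(S)x_S,\qquad b'_t=\beta\sum_Se'_t(S)x'_S,\qquad E_{st}=\sum_Se_s(S)e'_t(S)x_Sx'_S .
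$$
Let $\Xi=(\xi,\xi')$, $\mu=(\zeta b,\zeta'b')$ and $X=\zeta\zeta'\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$. Note that $\|E\|\le1$. By (G), wherever $\|X\|<1$ the density $R$ of $\mathbb Q_{\zeta,\zeta'}$ with respect to $\mathbb Q_{0,0}$ satisfies
$$
2\log R=|\Xi|^2-(\Xi-\mu)^\top(I+X)^{-1}(\Xi-\mu)-\log\det(I+X). \tag{13}
$$

Under $\mathbb Q_{0,0}$ both runs are independent of $x$ and $x'$. Conditioning on the runs and applying (H) gives
$$
|b|,\ |b'|,\ \langle\xi,b\rangle,\ \langle\xi',b'\rangle\prec\beta\sqrt n\le n^{-\varepsilon},
$$
$$
\xi^\top E\xi',\ |E\xi'|,\ |E^\top\xi|,\ \|E\|_F\prec n^{1-k/2}\le n^{-2\varepsilon}.
$$
For the second line, each conditional second moment is at most $\sum_S(\hat J_S^2+\Pi_{SS})(\hat J_S'^2+\Pi'_{SS})$, which is $O_\prec(N\sigma^{-4})$ by (12).

Let $\mathcal G$ be the event that neither cap is reached and that the quantities in these two lines are at most $n^{-2\varepsilon/3}$ and $n^{-4\varepsilon/3}$, respectively, in absolute value. Then $\mathbb Q_{0,0}(\mathcal G^c)$ is negligible. Insert $(I+X)^{-1}=I-X+X(I+X)^{-1}X$ and $\operatorname{tr}X=0$ in (13). This shows that, on $\mathcal G$, the function $R$ is analytic and bounded by a constant for complex $|\zeta|,|\zeta'|\le n^{\varepsilon/2}$.

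*The exceptional event.* At $(0,0)$, $(1,0)$ and $(0,1)$ we have $X=0$. Each fixed derivative of $R$ at these points is $R$ times a factor bounded by a power of $n+|\Xi|$.

Expand $\mathbb Q_{\zeta,\zeta'}(\mathcal G)=\mathbb E_{\mathbb Q_{0,0}}[\mathbf 1_{\mathcal G}R]$ at the origin to any fixed order $\ell'$. By Cauchy's estimate, the remainder is $O(n^{-\varepsilon\ell'/2})$. Removing $\mathbf 1_{\mathcal G}$ changes the Taylor coefficients negligibly. The Taylor polynomial then equals $1$, because $\mathbb E_{\mathbb Q_{0,0}}R=1$ near the origin. So $\mathbb Q_{\zeta,\zeta'}(\mathcal G^c)$ is negligible on all of $[0,1]^2$.

At $(1,1)$ this proves the first claim, since all the gains have polynomially bounded moments. By Cauchy–Schwarz and the derivative bound above, $\mathcal G^c$ also contributes negligibly to $(\mathcal T\otimes\mathcal T)\Theta$. The contribution of $\mathcal G$ to $\Theta$ is analytic and $O(n^4)$ on the polydisc of radius $n^{\varepsilon/2}$. Cauchy's estimate in both variables proves the second claim. ∎

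**Theorem 1.** *Let $k\ge3$ and assume (2). There is a deterministic $\Lambda=(2\kappa\mathcal E'(0)+o(1))\,\sigma n\beta^2$, with $\mathcal E'(0)>0$, such that with probability $1-o(1)$,*
$$
\big\|H-\Lambda\,zz^\top/n\big\|\le n^{-\varepsilon/2}\Lambda .
$$

*Proof.* Put $\gamma=n\beta^2$ and $\nu=n^{1-k/2}$. By (2), $\gamma\le n^{-2\varepsilon}$ and $\nu\le n^{-2\varepsilon}\gamma$. By Lemma 5, it suffices to treat $H[\Gamma_j]$ for finitely many $j$. Its diagonal is zero. Its entry $(i,i')$ collects the terms of $\Gamma_j$ with $S_1\triangle\cdots\triangle S_j=\{i,i'\}$. There are no such terms for $j\le1$.

*Degree two.* We have $H[\Gamma_2]=A_*G(J)$, where
$$
G(J)_{ii'}=\sum_{|U|=\kappa,\ i,i'\notin U}J_{U\cup\{i\}}J_{U\cup\{i'\}}\quad(i\ne i'),\qquad G(J)_{ii}=0 .
$$
This is the matrix used by tensor unfolding, with its diagonal removed.

For a unit vector $u$, write $u^\top G(J)u=J^\top M_uJ$. The matrix $M_u$ has zero diagonal and $\|M_u\|_F^2\le\binom n\kappa$. Cauchy–Schwarz for each $U$ gives $\|M_u\|\le k$. Apply (HW) to the quadratic term in $g$ and a Gaussian tail bound to the linear term, over a $1/4$-net of the sphere. With probability $1-o(1)$,
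$$
\|G(g)\|\le Cn^{k/2},\qquad\Big\|G(J)-\beta^2\tbinom{n-2}{\kappa}(zz^\top-I)\Big\|\le C\big(n^{k/2}+\beta\sqrt{nN}\big). \tag{14}
$$
Set $\Lambda=\sigma A_*\binom{n-2}\kappa\gamma$. Then $\sigma H[\Gamma_2]$ is within $O(n^{-\varepsilon})\Lambda$ of $\Lambda zz^\top/n$. Lemmas 2 and 4 give the stated form of $\Lambda$.

*Degrees $j\ge3$.* Expand
$$
{:}J_{S_1}\cdots J_{S_j}{:}=\sum_{\mathcal I\subset[j]}\beta^{j-|\mathcal I|}\ {:}\prod_{s\in\mathcal I}g_{S_s}{:}\,.
$$
Let $H_{jlr}$ be the part of $H[\Gamma_j]$ in which $|\mathcal I|=l$ and the sets outside $\mathcal I$ have a symmetric difference of size $r$.

In $\mathbb E\|H_{jlr}\|_F^2$, the noise sets of the two copies must coincide. The pair $(i,i')$ and these $l$ sets have exactly $r$ elements of odd multiplicity, so they can be chosen in $O(n^{(lk+2+r)/2})$ ways. Given them, the remaining sets of each copy can be chosen in $O(n^{((j-l)k-r)/2})$ ways. Lemma 4 now gives
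$$
\mathbb E\|H_{jlr}\|_F^2\prec n^{1-r/2}\gamma^{j-l}\nu^l .
$$
There are four cases, since $r=0$ forces $l\ge2$.

1. If $r\ge2$, the bound is at most $\gamma^3$.
2. If $r=1$, then $k$, $l$ and $j-l$ are odd, so $j\ge4$. As $\sqrt n\,\nu\le1$, the bound is at most $\gamma^3$.
3. If $r=0$ and $l\ge3$, then $lk$ is even, so $k\ge4$ or $l\ge4$. Hence $n\nu^{l-2}\le1$, and the bound is at most $\nu^2$.
4. If $r=0$ and $l=2$, symmetry makes $H_{j20}$ a scalar multiple of $G(g)$. The scalar is $O_\prec(\sigma^{-j}\beta^{j-2}n^{(j-2)k/2})=O_\prec(\sigma^{-2})$. By (14), $\|H_{j20}\|\le n^{o(1)}\nu$.

By Markov's inequality, each part has norm $o(n^{-\varepsilon/2}\gamma)$ with probability $1-o(1)$. Multiplying by $\sigma$ completes the proof. ∎

### 4.2 Convergence to the global optimum

**Lemma 6.** *Fix $c>0$. With probability $1-o(1)$, two passes in any orders take every $x$ with $\langle x,z\rangle\ge cn$ to $z$. Moreover $\max|f|\le n^k$, and the maximizers of $f$ are $z$ and, for even $k$, $-z$.*

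*Proof.* Write $g(x)=\sum_Sg_Sx_S$. Call a step a *mistake* if it leaves the visited coordinate equal to $-1$. Only mistakes can lower the overlap $\langle x,z\rangle$. While the overlap exceeds $cn/2$, a mistake at $i$ requires $\partial_ig(x)\le-c'\beta\sigma^2$ for a constant $c'>0$. Note that $\beta^2\sigma^2\gtrsim n^{1/2+2\varepsilon}$.

Let $r=\lceil\sqrt n\rceil$. Prescribe a start, an order, an end point and a set of $r$ steps; there are at most $8^nn!$ choices. The sum of the corresponding $r$ noise terms is Gaussian with variance at most $kr\sigma^2$. It falls below $-rc'\beta\sigma^2$ with probability $\exp(-\Omega(n^{1+2\varepsilon}))$. So every first pass makes fewer than $r$ mistakes.

A union bound over the at most $n^r$ points at distance less than $r$ from $z$ shows that all $\partial_if$ are positive there. The second pass therefore makes no mistake.

Finally, $\max|g|=O(\sqrt{nN})=o(\beta N)$ with probability $1-o(1)$. This bounds $|f|$. It also shows that every maximizer has overlap $(1-o(1))n$, up to sign if $k$ is even. A maximizer is fixed by passes, which proves the last claim. ∎

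**Theorem 2.** *Let $k\ge3$ and assume (2). Run Algorithm 1 with*
$$
t_0=\lceil4/\varepsilon\rceil,\qquad\eta=\frac{n^{4k}}{\sigma n\beta^2},\qquad r_0=n^{2k-4kt_0},\qquad m=n^{8kt_0}.
$$
*It takes polynomial time, and with probability $1-o(1)$ it returns a global maximizer of $f$.*

*Proof.* Work on the events of Theorem 1 and Lemma 6. The function $F$ is even and bounded by $n^k$. By Parseval's identity and Cauchy–Schwarz, the degree-$j$ part of its multilinear extension has gradient of norm at most $n^k|\bar x|^{j-1}\sqrt{j/(j-1)!}$. Hence, for $|\theta|\le1$,
$$
\nabla L_\lambda(\theta)=\tfrac{\rho^2}4(H-\lambda I)\theta+O(n^k|\theta|^3).
$$
Every coordinate of $\nabla\log p_\theta$ is bounded by $1$. So for $|\theta|\le1$ the gradient estimate has mean squared error $O(n^{2k+1}/m)$. Its error is at most $n^{-2}r_0$ with probability $1-o(1)$.

Let $\mathcal A=I+\frac{\eta\rho^2}4(H-\lambda I)$. We have $\Lambda\ge\sqrt n$ for large $n$. By Theorem 1, the top eigenvalue $\alpha$ of $\mathcal A$ satisfies $\alpha\asymp n^{4k}$ and $\alpha\ge\eta$. It has a unit eigenvector $u=z/\sqrt n+o(1)$. All other eigenvalues are $O(n^{-\varepsilon/2})\alpha$ in absolute value.

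Induction on $t\le t_0$ gives
$$
|\theta^t-\mathcal A^t\theta^0|=O(n^{-2})\,\alpha^tr_0 .
$$
Indeed, for $t<t_0$ this bound implies $|\theta^t|=O(n^{-2k})$, so the preceding estimates apply to the next step. Since $\varepsilon t_0/2\ge2$,
$$
\theta^{t_0}=\alpha^{t_0}\big(\langle\theta^0,u\rangle u+O(n^{-2}r_0)\big).
$$
With probability $1-o(1)$ we have $|\langle\theta^0,u\rangle|\ge r_0/n$. Then $\theta^{t_0}$ has norm $\Omega(n^{2k-1})$ and direction $\pm z/\sqrt n+o(1)$. It follows that $|\langle\bar x,z\rangle|=(\rho-o(1))n$.

With probability $1-o(1)$, some final sample has overlap at least $\rho n/2$ after its random sign is applied. By Lemma 6, its two passes end at $z$. ∎

### 4.3 Separation from the unfiltered and untrained methods

Let $z$ now be uniform on $\mathcal B_n$.

**Proposition 1.** *Assume (2). Suppose a randomized algorithm sees $J$ only through $Q\le n^{-\varepsilon}\beta^{-2}$ adaptive linear measurements and returns $\hat x\in\mathcal B_n$. Then, for some $c=c(k,\varepsilon)>0$ and large $n$,*
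$$
\mathbb P\big(|\langle\hat x,z\rangle|\ge n^{3/4}\big)\le e^{-n^c}.
$$

*Proof.* We may take the measurement vectors $e_t$ to be orthonormal. Put $b_t=\beta\sum_Se_t(S)z_S$. Let $\mathcal D$ be the event that $|b_t|>Q^{-1/2}$ for some $t$, or that $|\langle\hat x,z\rangle|\ge n^{3/4}$.

If the algorithm is given $g$ instead of $J$, its run is independent of $z$. By (H) and Hoeffding's inequality, $\mathcal D$ then has probability at most $e^{-n^{c'}}$ for some $c'>0$.

Stop the run just before the first measurement with $|b_t|>Q^{-1/2}$. Given $z$ and the algorithm's random choices, $\mathcal D$ is determined by the stopped run. Its likelihood ratio is $\exp\sum_t(b_t\xi_t-b_t^2/2)$ with $\sum_tb_t^2\le1$, and so has second moment at most $e$. Cauchy–Schwarz completes the proof. ∎

**Corollary 1.** *Assume (2), and allow any polynomial number of samples or chains. With probability $1-o(1)$, no point produced by the following methods has absolute overlap $n^{3/4}$ or more with $z$.*

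1. *Algorithm 1 with $T$ replaced by the identity in the updates, run for at most $\frac12n^{-1-\varepsilon}\beta^{-2}$ updates, with any preset step sizes, entropy weights and initial law.*
2. *MCPG-U or MCPG-P with the one-pass filter, run for at most $n^{c''}$ training updates and epochs in total, for some $c''=c''(k,\varepsilon)>0$.*

*Proof.* Given the samples, each coordinate of an unfiltered gradient, exact or estimated, is an affine function of $J$. An update therefore costs $n$ measurements, whatever the batch size. A pass also costs $n$ measurements. Proposition 1 and a union bound over the points prove the first claim.

In MCPG-U and MCPG-P, each epoch moves the chains using the policy alone, filters them, and continues from the best ones. If we fix in advance which chain is continued in each epoch, the resulting lineage uses $n$ measurements per epoch. There are $n^{O(t)}$ lineages in $t$ epochs. A union bound proves the second claim for any $c''<\min(c,\varepsilon)$. ∎

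## 5 Conclusion

On the planted problem, an unfiltered policy gradient is linear in the data, and so each update reveals little. One greedy pass makes the gradient nonlinear in the data. Near the uniform policy, its leading effect is multiplication by the tensor unfolding matrix, with a positive coefficient for every $k\ge3$. Policy gradient then carries out a spectral method and reaches the global optimum.

The result has three limitations. The batch size is polynomial but far from practical. The step size is chosen to jump from a neighborhood of the uniform policy to a saturated policy, so the landscape in between is not analyzed. The separation counts rounds rather than total work. Small steps, the short Markov chains of [1], and sparse MaxSAT instances remain open.
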